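# A necessary and sufficient semilocal convergence criterion for Newton's method under Hölder and center-Hölder conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Newton's method for operators whose derivative satisfies a $p$-Hölder and a $p$-center-Hölder condition on a ball. We characterize the data for which, in all Banach spaces, the iterates converge without leaving the ball where the center condition guarantees invertibility, and we obtain the best possible error bounds. Strictly below the classical existence threshold the criterion is a finite test. There the bounds are suprema over finite-dimensional polynomial systems, and for rational data they are computable. Except in Kantorovich's case, the criterion is strictly weaker than convergence of the usual majorizing sequences. We have no closed formula for the convergence threshold, but we locate it within a factor of ten when the ball is large enough, and show that it lies strictly below the existence threshold for every $p<1$.

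**Keywords:** Newton's method; Banach space; Hölder continuity; semilocal convergence; optimal error bounds.

**AMS Subject Classification:** 65J15, 47J25, 49M15, 46B20.

## 1. Introduction

Let $F$ be a Fréchet differentiable operator from an open subset $D$ of a real Banach space $X$ into a Banach space $Y$. We are concerned with solving
$$F(x)=0 \tag{1.1}$$
by Newton's method
$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n),\qquad n=0,1,2,\dots \tag{1.2}$$
A semilocal theorem deduces convergence from a few constants that describe $F$ near $x_0$. With a single Lipschitz constant for $F'$, Kantorovich's theorem [16] is optimal. With a Hölder constant, the known convergence criteria are more restrictive than Vertgeim's criterion [21] for the existence of a solution. The gap has been called the "terra incognita" of the method. It was narrowed in [2, 3, 5, 6, 8–10, 17], mainly by finding conditions under which a scalar majorizing sequence converges.

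Our starting point is Theorem 3.5 of Argyros and Khattri [6]. We keep its smoothness hypotheses, but replace the majorizing sequence by a majorizing *operator*, built from the constants alone. The Newton sequence of every admissible equation is a contractive linear image of the Newton sequence of this operator. We then approximate the operator, with controlled error, by polynomial systems. The outcome is a necessary and sufficient criterion with optimal error bounds (Theorem 3.6). Theorem 3.9 gives explicit information on the resulting threshold.

Several tools are borrowed. Lemma 3.1 is the usual linearization by point evaluations, as for Lipschitz-free spaces [14] and preduals of $C^{k,\omega}$ spaces [7]. Its iteration in Lemma 3.2 follows constructions of Scott [19] and Adámek [1]. Computing worst cases is also the aim of performance estimation, which has been applied to Newton's method for optimization in Euclidean spaces [11] and on the line [18].

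Section 2 fixes the setting and recalls earlier results. The convergence analysis is in Section 3, and Section 4 gives numerical comparisons.

## 2. Preliminaries

The *data* are numbers $p\in(0,1]$, $0<L_0\le L$ and $\eta,R>0$. Let $U(x_0,R)$ be the open ball with center $x_0$ and radius $R$. We assume that $U(x_0,R)\subseteq D$, that $F'(x_0)$ has a bounded inverse, and that for all $x,y\in U(x_0,R)$
$$\begin{aligned}
\|F'(x_0)^{-1}F(x_0)\|&\le\eta,\\
\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|&\le L_0\|x-x_0\|^p,\\
\|F'(x_0)^{-1}(F'(x)-F'(y))\|&\le L\|x-y\|^p.
\end{aligned}\tag{2.1}$$
Put $\bar R=\min\{R,L_0^{-1/p}\}$. By the Banach lemma, $F'$ is invertible on $U(x_0,\bar R)$. We study the following property of the data.

**(C)** *For all $X,Y,F,x_0$ satisfying (2.1), the iterates (1.2) remain in $U(x_0,\bar R)$ and converge to a solution of (1.1) in $U(x_0,R)$.*

Write $L_n=L$ for $n\ge1$. The finer of the two majorizing sequences in [6] is
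$$s_0=0,\quad s_1=\eta,\quad s_{n+2}=s_{n+1}+\frac{L_n(s_{n+1}-s_n)^{1+p}}{(1+p)(1-L_0s_{n+1}^p)}.$$
The conditions of [6, Theorems 3.5 and 3.8], including the one quoted there from Cianciaruso [8], all serve to ensure that

**(S)** *$s_n<\bar R$ for all $n$.*

Other sufficient conditions for (C), which use only the center condition, appear in [12, 13, 15]. The restricted-domain technique [4] evaluates $L$ on a smaller set. When that set is a ball centered at $x_0$, this amounts to a choice of $R$.

**Normalization.** For a Banach space $E$, let $B_E$ be its open ball of radius $R$ about $0$. A Fréchet differentiable map $H$ from $B_E$ into a Banach space is *admissible* if
$$\|H(0)\|\le\eta,\qquad \|H'(x)\|\le L_0\|x\|^p,\qquad \|H'(x)-H'(y)\|\le L\|x-y\|^p. \tag{2.2}$$
A *contraction* means a linear map of norm at most one. Composition with contractions on either side preserves admissibility.

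Put $T_H(x,y)=H(x)+H'(x)(y-x)$. For admissible $H$,
$$\|H(y)-T_H(x,y)\|\le\frac{L}{1+p}\|y-x\|^{1+p}, \tag{2.3}$$
with $L_0$ in place of $L$ if $x=0$. The identity
$$T_H(x,y)-T_H(x',y')=H'(x)(y-y')+[H(x)-T_H(x',x)]+(H'(x)-H'(x'))(y'-x)$$
gives
$$\|T_H(x,y)-T_H(x',y')\|\le L_0\|x\|^p\|y-y'\|+L\|x-x'\|^p\big(\|x-x'\|+\|y'-x\|\big). \tag{2.4}$$

A *problem* is an admissible map $G:B_X\to X$. Conditions (2.1) say that $G(x)=x-F'(x_0)^{-1}F(x_0+x)$ is a problem, and every problem arises in this way. After translating $x_0$ to $0$, solutions are fixed points of $G$, and (1.2) reads
$$x_0=0,\qquad x_{n+1}=T_G(x_n,x_{n+1}). \tag{2.5}$$
This determines $x_{n+1}$ uniquely if $\|x_n\|<\bar R$.

**Existence.** Let $\psi(t)=\eta+L_0t_+^{1+p}/(1+p)$, where $t_+=\max\{t,0\}$. This function has a real fixed point exactly when
$$\eta\le\eta_E:=\frac{p}{1+p}L_0^{-1/p}.$$
Its fixed points are then $r^*\le L_0^{-1/p}\le r^{**}$, with strict inequalities if $\eta<\eta_E$. Since $\psi$ is itself a problem, the following condition is necessary for (C).

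**(E)** *$\eta\le\eta_E$ and $r^*<R$.*

The next result is classical; see [9, 21].

**Lemma 2.1.** *Under (E), every problem $G$ has a fixed point $x^*$ with $\|x^*\|\le r^*$ and $\|x^*-G(0)\|\le r^*-\eta$. There is no other fixed point $y$ with $\|y\|\le\bar R$ or $\|y\|<r^{**}$.*

*Proof.* If $\|x\|\le s$, $\|y-x\|\le t-s$ and $t<R$, integration gives $\|G(y)-G(x)\|\le\psi(t)-\psi(s)$. Let $\sigma_k=\psi^k(0)\uparrow r^*$. By induction, $\|G^{k+1}(0)-G^k(0)\|\le\sigma_{k+1}-\sigma_k$, which yields $x^*$ and the two estimates.

Likewise, a fixed point $y$ with $\|y\|\le r^*$ satisfies $\|y-G^k(0)\|\le r^*-\sigma_k$, so $y=x^*$. Finally, every fixed point satisfies $\|y\|\le\psi(\|y\|)$, which excludes $r^*<\|y\|<r^{**}$. ∎

**Remark 2.2.** Suppose that $G_1,G_2$ are problems and $J$ is a contraction with $JG_1=G_2J$. Then $JT_{G_1}(x,y)=T_{G_2}(Jx,Jy)$. Hence, if the iterates of $G_1$ with index below $N$ have norm less than $\bar R$, then $J$ maps the iterates of $G_1$ to those of $G_2$ up to index $N$. Under (E), it also maps the fixed point of $G_1$ given by Lemma 2.1 to that of $G_2$.

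## 3. Semilocal convergence analysis

We need five auxiliary results. The first two construct the majorizing operator.

For a Banach space $E$, let $\mathcal A(E)$ be the set of admissible functions $g:B_E\to\mathbb R$. Define
$$\Delta_E(x)=(g(x))_{g\in\mathcal A(E)}\in\ell^\infty(\mathcal A(E)),$$
and let $\Lambda E$ be the closed linear span of $\Delta_E(B_E)$.

**Lemma 3.1.** *The map $\Delta_E:B_E\to\Lambda E$ is admissible. Every admissible $H:B_E\to Z$ has the form $H=\widehat H\Delta_E$ for a unique contraction $\widehat H:\Lambda E\to Z$.*

*Proof.* Estimate (2.3) is uniform in $g$, so $\Delta_E$ is Fréchet differentiable with $\Delta_E'(x)v=(g'(x)v)_g$. This vector lies in $\Lambda E$, being a limit of difference quotients. Taking suprema over $g$ gives (2.2).

If $\lambda\in Z^*$ and $\|\lambda\|\le1$, then $\lambda H\in\mathcal A(E)$. By the Hahn–Banach theorem,
$$\Big\|\sum c_iH(x_i)\Big\|\le\Big\|\sum c_i\Delta_E(x_i)\Big\|$$
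for all finite sums. This defines $\widehat H$ on a dense subspace of $\Lambda E$. ∎

**Lemma 3.2.** *There are a Banach space $V$ and a problem $\Gamma:B_V\to V$, depending only on the data, such that every problem $G:B_X\to X$ admits a contraction $J:V\to X$ with $J\Gamma=GJ$.*

*Proof.* For a contraction $S:E\to E'$, Lemma 3.1 gives a unique contraction $\Lambda S:\Lambda E\to\Lambda E'$ with $(\Lambda S)\Delta_E=\Delta_{E'}S$. By uniqueness, $\Lambda$ preserves compositions and identities.

Put $V_0=\{0\}$, $V_{k+1}=\Lambda V_k$ and $\Delta_k=\Delta_{V_k}$. Let $i_0:V_0\to V_1$ and $j_0:V_1\to V_0$ be the zero maps, and put $i_{k+1}=\Lambda i_k$ and $j_{k+1}=\Lambda j_k$. Then $j_ki_k$ is the identity of $V_k$, so $i_k$ is an isometric embedding. Regard the $V_k$ as an increasing sequence of spaces, and let $V$ be the completion of their union.

Since $i_{k+1}\Delta_k=\Delta_{k+1}i_k$, the maps $\Delta_k$ extend one another. They define a map $\Gamma$ on $B_V\cap\bigcup V_k$, and their derivatives at a point $x$ define a bounded operator $A(x)$ on $V$. Any finitely many vectors of the union lie in one $V_k$, so (2.2) and (2.3) hold with $A$ in place of the derivative. Thus $\Gamma$ and $A$ extend to $B_V$ by uniform continuity, and the inequalities persist. By (2.3), $\Gamma'=A$. Hence $\Gamma$ is a problem.

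Given $G$, define contractions $J_k:V_k\to X$ by $J_0=0$ and $J_{k+1}\Delta_k=GJ_k$. Clearly $J_1i_0=J_0$. If $J_ki_{k-1}=J_{k-1}$, then
$$J_{k+1}i_k\Delta_{k-1}=J_{k+1}\Delta_ki_{k-1}=GJ_{k-1}=J_k\Delta_{k-1},$$
so $J_{k+1}i_k=J_k$. The $J_k$ therefore extend to a contraction $J$ on $V$, and $J\Gamma=GJ$ by continuity. ∎

Let $u_n$ be the Newton iterates of $\Gamma$, stopped at the first one of norm at least $\bar R$, if there is one. Under (E), let $u^*$ be the fixed point of Lemma 2.1. Define
$$\rho_n=\|u_n\|,\qquad \delta_n=\|u_{n+1}-u_n\|,\qquad \varepsilon_n=\|u_n-u^*\|. \tag{3.1}$$
We have $\rho_0=0$, $\rho_1=\delta_0\le\eta$ and $\varepsilon_1\le r^*-\eta$. Standard identities give further estimates.

**Lemma 3.3.** *Suppose that $\rho_0,\dots,\rho_n<\bar R$, and put $a_j=L_0\rho_j^p$. Then*
$$\rho_{n+1}\le\min\{\rho_n+\delta_n,\ \psi(\rho_n)+a_n\delta_n\}, \tag{3.2}$$
$$(1-a_n)\delta_n\le\min\Big\{\frac{L_{n-1}}{1+p}\delta_{n-1}^{1+p},\ 2\max\{a_{n-1},a_n\}\,\delta_{n-1}\Big\}\qquad(n\ge1). \tag{3.3}$$
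*Under (E),*
$$(1-a_n)\varepsilon_{n+1}\le\frac{L}{1+p}\varepsilon_n^{1+p}. \tag{3.4}$$
*If also $r^*<\bar R$, then $\bar a:=L_0\big((r^*+\bar R)/2\big)^p<1$ and*
$$(1-\bar a)\varepsilon_n\le2\delta_n. \tag{3.5}$$

*Proof.* Estimate (3.2) follows from (2.5) and $\|\Gamma(x)\|\le\psi(\|x\|)$. Estimates (3.3) and (3.4) follow from (2.2), (2.3) and
$$(I-\Gamma'(u_n))(u_{n+1}-u_n)=\Gamma(u_n)-u_n=\Gamma(u_n)-T_\Gamma(u_{n-1},u_n),$$
$$(I-\Gamma'(u_n))(u_{n+1}-u^*)=T_\Gamma(u_n,u^*)-\Gamma(u^*).$$
By concavity of $t^p$, the mean of $\|\Gamma'\|$ on the segment $[u^*,u_n]$ is at most $\bar a$. Hence $\varepsilon_n\le\|u_n-\Gamma(u_n)\|+\bar a\varepsilon_n\le2\delta_n+\bar a\varepsilon_n$. ∎

To evaluate the numbers (3.1), and not merely bound them, we pass to polynomials. The constants $L_0$ and $L$ must be preserved exactly.

**Lemma 3.4.** *For every integer $d\ge0$ and every $\gamma>0$ there is an integer $m(d,\gamma)$ with the following property. If $\dim E=d$ and $H:B_E\to Z$ is admissible, there is an admissible polynomial $Q:B_E\to Z$ of degree at most $m(d,\gamma)$ with $\|Q-H\|\le\gamma$ and $\|Q'-H'\|\le\gamma$ on $B_E$. For rational data and $\gamma$, such an integer can be computed.*

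*Proof.* The case $d=0$ is trivial. Otherwise, John's theorem gives a Euclidean norm with $\|x\|\le|x|\le\sqrt d\,\|x\|$. Write $B=B_E$ and $h=H-H(0)$, and let $\nu\in(0,1)$. Below, $C$ denotes constants computable from $d$ and the data, and $C_\nu$ may also depend on $\nu$. Call a map *nearly admissible* if it satisfies the two derivative conditions of (2.2) with constants $(1+C\nu)L_0$ and $(1+C\nu)L$.

*Step 1: flattening near $0$.* Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. Put $\chi(x)=\zeta(\nu\log|x|)$, $\chi(0)=0$ and $h_1=\chi h$. Then $h_1'=\chi h'+A$, where $A=h\otimes\chi'$. We have
$$\|\chi'(x)\|\le C\nu\|x\|^{-1},\qquad \|\chi''(x)\|\le C\nu\|x\|^{-2},\qquad \|h(x)\|\le L_0\|x\|^{1+p}.$$
Therefore $\|A(x)\|\le C\nu\|x\|^p$ and $\|A'(x)\|\le C\nu\|x\|^{p-1}$.

For $0<\|y\|\le\|x\|$ and $t=\|x-y\|$, we claim that
$$\|A(x)-A(y)\|+|\chi(x)-\chi(y)|\,\|y\|^p\le C\nu t^p.$$
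If $t\le\|y\|/2$, the mean value theorem bounds the left side by $C\nu t\|y\|^{p-1}$, which suffices. Otherwise $\|x\|\le3t$, and we use the bound on $A$ together with
$$|\chi(x)-\chi(y)|\le C\nu\big|\log(|x|/|y|)\big|\le C\nu(\|x\|/\|y\|)^p.$$
This proves the claim. Since
$$h_1'(x)-h_1'(y)=\chi(x)(h'(x)-h'(y))+(\chi(x)-\chi(y))h'(y)+A(x)-A(y),$$
the map $h_1$ is nearly admissible. It vanishes for $|x|\le e^{-2/\nu}$ and equals $h$ for $|x|\ge e^{-1/\nu}$. In particular, it is within $C\nu^p$ of $h$ in $C^1(B)$.

*Step 2: extension.* The map $h_1(x/(1+\nu))$ is nearly admissible on $(1+\nu)B$. Multiply it by the indicator of $(1+\nu/2)B$ mollified at Euclidean radius $\nu R/6$, and extend by zero. The resulting map $f$ has these properties:

- it is supported in $2B$ and nearly admissible on $(1+\nu/3)B$;
- it is within $C\nu^p$ of $h$ in $C^1(B)$;
- $f$, $f'$ and the global $p$-Hölder constant of $f'$ are bounded by $C_\nu$;
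- it vanishes for $\|x\|\le2\sigma$, where $\sigma=\min\{R/3,\ e^{-2/\nu}/(2\sqrt d)\}$.

*Step 3: convolution.* Let $\kappa_j(z)=c_j\big(1-|z|^2/(9dR^2)\big)_+^j$ be the Landau kernel of integral one. On $B$, the map $P=f*\kappa_j$ is a polynomial of degree at most $2j$.

Let $x,y\in B$ and $|z|\le\nu\sigma$. Then $x-z$ and $y-z$ lie in $(1+\nu/3)B$, and $f'(-z)=0$. If $\|x\|\le\sigma$, then $f'(x-z)=0$; otherwise $\|x-z\|\le(1+\nu)\|x\|$. Hence
$$\|f'(x-z)-f'(-z)\|\le(1+C\nu)L_0\|x\|^p,$$
$$\|f'(x-z)-f'(y-z)\|\le(1+C\nu)L\|x-y\|^p.$$
For all other $z$, both inequalities hold with the constant $C_\nu$. Choose $j$ so that the mass of $\kappa_j$ on $|z|>\nu\sigma$ is at most $\nu/C_\nu$. Integration shows that $P_0(x)=P(x)-P(0)-P'(0)x$ is nearly admissible and within $C\nu^p$ of $h$ in $C^1(B)$.

Thus $Q=H(0)+P_0/(1+C\nu)$ is admissible and within $C\nu^p$ of $H$. Take $\nu$ small enough. The choices of $\nu$ and $j$ are effective. ∎

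**Lemma 3.5.** *Assume (E), and let $r^*,\rho_0,\dots,\rho_{N-1}\le\varrho<\bar R$. For every $\theta>0$ there is a polynomial problem on a finite-dimensional normed space whose iterates $w_n$ and fixed point $w_*$ satisfy*
$$0\le\rho_n-\|w_n\|\le2\theta,\qquad 0\le\varepsilon_n-\|w_n-w_*\|\le2\theta\qquad(n\le N),$$
$$0\le\delta_n-\|w_{n+1}-w_n\|\le2\theta\qquad(n<N).$$
*If the data, $\varrho$ and $\theta$ are rational, an algorithm constructs this problem and computes these norms to any accuracy.*

*Proof.* *The models.* Fix $\gamma>0$ and put $W_0=\{0\}$. Given a normed space $W_k=\mathbb R^{d_k}$, let $m_k=\max_{j\le k}m(d_j,\gamma)$. Let $W_{k+1}$ have one coordinate for each multi-index $\mu$ in $d_k$ variables with $|\mu|\le m_k$ and $|\mu|\ne1$. Define
$$D_k(x)=(x^\mu)_\mu,\qquad \|\xi\|_{W_{k+1}}=\max\Big\{\sum_\mu c_\mu\xi_\mu:\ \sum_\mu c_\mu x^\mu\in\mathcal A(W_k)\Big\}. \tag{3.6}$$
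The admissible coefficient vectors form a compact, convex, symmetric neighborhood of $0$, so (3.6) defines a norm. As in Lemma 3.1, $D_k$ is admissible, and every admissible polynomial on $B_{W_k}$ of degree at most $m_k$ equals $D_k$ followed by a contraction.

We may therefore define contractions $\pi_k:W_{k+1}\to W_k$ by $\pi_0=0$ and $\pi_{k+1}D_{k+1}=D_k\pi_k$. Each $G_k=\pi_kD_k$ is a polynomial problem on $W_k$, and
$$G_{k+1}=D_k\pi_k,\qquad \pi_kG_{k+1}=G_k\pi_k.$$
Let $w_n^k$ and $w_*^k$ be the iterates and the fixed point of $G_k$. By Lemma 3.2 and Remark 2.2, they exist for $n\le N$ and are the images of $u_n$ and $u^*$ under one contraction. This proves that the three differences in the statement are nonnegative. Remark 2.2, applied to $\pi_k$, also gives
$$w_{n+1}^{k+1}=T_{D_k}(w_n^k,w_{n+1}^k),\qquad w_*^{k+1}=D_k(w_*^k). \tag{3.7}$$

*The error.* Put $a=L_0\varrho^p<1$ and $b=2\varrho/(1-a)$. Since $\psi(\varrho)\le\varrho$, (2.5) gives $\rho_N\le\varrho+a(\rho_N+\varrho)$. Thus $\rho_n\le b$ for all $n\le N$.

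Define contractions $J_k:W_k\to V$, starting from $J_0=0$. Given $J_k$, apply Lemma 3.4 to $\Gamma J_k$, and write the resulting polynomial as $Q_k=J_{k+1}D_k$. Put $z_n^k=J_kw_n^k$ and $z_*^k=J_kw_*^k$. By (3.7), for $n<N$,
$$\|z_{n+1}^{k+1}-T_\Gamma(z_n^k,z_{n+1}^k)\|\le(1+2b)\gamma,\qquad \|z_*^{k+1}-\Gamma(z_*^k)\|\le\gamma.$$
Also $\|z_n^k\|\le\rho_n$ and $\|z_*^k\|\le r^*$. Using (2.4) and induction, we obtain $\|z_n^k-u_n\|\le\Theta_n^k$ and $\|z_*^k-u^*\|\le\Theta_*^k$, where
$$\Theta_0^k=0,\qquad \Theta_{n+1}^0=\Theta_*^0=b,$$
$$\Theta_{n+1}^{k+1}=a\Theta_{n+1}^k+4bL(\Theta_n^k)^p+(1+2b)\gamma,\qquad \Theta_*^{k+1}=a\Theta_*^k+\gamma.$$
This scalar recursion does not involve the spaces $W_k$. For $\gamma=0$, all its terms tend to zero as $k\to\infty$, by induction on $n$. For fixed $k$ they are continuous in $\gamma$. So there are $k$ and a rational $\gamma>0$ for which $\Theta_0^k,\dots,\Theta_N^k,\Theta_*^k<\theta$. Then
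$$\varepsilon_n\le\|J_k(w_n^k-w_*^k)\|+2\theta\le\|w_n^k-w_*^k\|+2\theta,$$
and likewise for $\rho_n$ and $\delta_n$. The problem $G_k$ has the required properties.

*The algorithm.* For rational input, $k$ and $\gamma$ are found by search, and the degrees by Lemma 3.4. By (3.7), the vectors $w_n^k$ and $w_*^k$ have integer coordinates that can be calculated. Since $p$ is rational, induction in (3.6) expresses the relation $\|\xi\|_{W_k}\le t$ by an explicit first-order formula over the ordered field of real numbers. Tarski's algorithm [20] decides every sentence of this language, so bisection computes the norms. ∎

We can now prove the main result.

**Theorem 3.6.** *Assume the necessary condition (E).*

**(a) Criterion.** *Property (C) holds if and only if $\rho_n<\bar R$ for all $n$ and $\varepsilon_n\to0$. If $\eta<\eta_E$, it holds if and only if, for some $N\ge0$,*
$$\rho_0,\dots,\rho_{N-1}<\bar R,\qquad r^*+\varepsilon_N<R,\qquad L_0(r^*+\varepsilon_N)^p+\frac{L}{1+p}\varepsilon_N^p<1. \tag{3.8}$$

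**(b) Optimal error bounds.** *Under (C), for every $F$ satisfying (2.1), the iterates and their limit $x^*$ satisfy*
$$\|x_n-x_0\|\le\rho_n,\qquad \|x_{n+1}-x_n\|\le\delta_n,\qquad \|x_n-x^*\|\le\varepsilon_n. \tag{3.9}$$
*For $F=I-\Gamma$ and $x_0=0$, all of these are equalities. Moreover, $\|x^*-x_0\|\le r^*$, and $U(x_0,\min\{R,r^{**}\})$ contains no other solution. Under (3.8),*
$$\varepsilon_{N+j}\le q^{((1+p)^j-1)/p}\varepsilon_N,\qquad q=\frac{L\varepsilon_N^p}{(1+p)\big(1-L_0(r^*+\varepsilon_N)^p\big)}<1. \tag{3.10}$$

**(c) Evaluation.** *Let $\eta<\eta_E$. Whenever they are defined, $\rho_n$, $\delta_n$ and $\varepsilon_n$ are the suprema of the left sides of (3.9) over polynomial systems satisfying (2.1) in finite-dimensional normed spaces. For rational data they can be computed to any accuracy, and there is an algorithm that halts if and only if (C) holds.*

*Proof.* If (C) holds, apply it to $\Gamma$. Then $\rho_n<\bar R$ for all $n$, and $u_n$ converges to a fixed point of norm at most $\bar R$. By Lemma 2.1 this is $u^*$, so $\varepsilon_n\to0$.

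Conversely, suppose that $\rho_n<\bar R$ for all $n$ and $\varepsilon_n\to0$. For any problem, Lemma 3.2 and Remark 2.2 give $x_n=Ju_n$ and $x^*=Ju^*$. This proves (C) and (3.9). Equality for $I-\Gamma$ is the definition (3.1), and the statements on $x^*$ are those of Lemma 2.1.

Suppose that (3.8) holds. Then $r^*+\varepsilon_N<\bar R$. Put $c=L/\big[(1+p)(1-L_0(r^*+\varepsilon_N)^p)\big]$, so that $q=c\varepsilon_N^p<1$. Induction with (3.4) gives, for $n\ge N$,
$$\rho_n\le r^*+\varepsilon_n\le r^*+\varepsilon_N,\qquad \varepsilon_{n+1}\le c\varepsilon_n^{1+p}\le q\varepsilon_n.$$
This yields (C) and (3.10). Conversely, if (C) holds and $\eta<\eta_E$, then $r^*<\bar R$ and $\varepsilon_n\to0$, so (3.8) holds for all large $N$.

The statement on suprema in (c) follows from Lemma 3.5. For rational data, proceed recursively in $N$. Once a rational $\varrho<\bar R$ bounding $r^*,\rho_0,\dots,\rho_{N-1}$ is known, Lemma 3.5 computes $\rho_N$, $\varepsilon_N$ and the preceding $\delta_n$ to any accuracy. If $\rho_N<\bar R$, a sufficiently accurate approximation confirms this and supplies the next $\varrho$.

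Run these computations in parallel with increasing accuracy, and halt when (3.8) has been confirmed for some $N$. Its inequalities are strict, so by (a) this happens exactly when (C) holds. ∎

**Remark 3.7.** No sufficient condition for (C) in terms of the data can be weaker than (a), and no a priori bound in terms of the data can be smaller than (3.9). The mere existence of a worst case could also be obtained from an $\ell^\infty$-sum of problems. It is Lemma 3.5 that makes the criterion verifiable, by reducing all Banach spaces to the explicit models (3.6).

We make no claim of efficiency for that algorithm, and it does not halt when (C) fails. In practice one may insert any upper bounds into (3.8), such as those of Lemma 3.3.

To locate the threshold we need examples of divergence. Put
$$M=\min\{L,2L_0\},\qquad K=L_0+M.$$
For $\eta\le\eta_E$, let $\tau_n$ be the Newton iterates of $\psi$ on the real line. By convexity they increase strictly to $r^*$.

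**Lemma 3.8.** *Assume (E). If, for some $n\ge1$,*
$$L_0\tau_n^p+\frac{M}{1+p}\Big(\frac{\tau_{n+1}-\tau_n}{2}\Big)^p\ge1, \tag{3.11}$$
*then there is a problem on $\mathbb R$ whose iterates enter a cycle of period two.*

*Proof.* Put $\alpha=\tau_n$, $\beta=\tau_{n+1}$ and $g_0=\psi'$. Following McShane's extension formula, define
$$g_1(s)=\max\Big\{-L_0|s|^p,\ \sup_{t\notin(\alpha,\beta)}\big(g_0(t)-L|s-t|^p\big)\Big\}.$$
This function is $p$-Hölder with constant $L$, equals $g_0$ outside $(\alpha,\beta)$, and satisfies $-L_0|s|^p\le g_1(s)\le g_0(s)$. For $s\in(\alpha,\beta)$,
$$g_1(s)\le L_0\beta^p-M\min\{s-\alpha,\beta-s\}^p.$$
This is clear for the terms with $t\le\alpha$. For $t\ge\beta$, the function $L_0t^p-L(t-s)^p$ is nonincreasing in $t$. For the term $-L_0s^p$, use $M(s-\alpha)^p\le L_0s^p+L_0\beta^p$.

Let $v=L_0\alpha^p+L_0\beta^p-1$. By (3.11), the mean of $g_1$ on $[\alpha,\beta]$ is at most $v$. The mean of $g_0$ exceeds $L_0\alpha^p$, and hence $v$. So some convex combination $g$ of $g_0$ and $g_1$ has mean $v$.

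The map $G(t)=\eta+\int_0^tg$ is a problem, and its iterates begin with $\tau_0,\dots,\tau_{n+1}$. Moreover,
$$T_G(\beta,\alpha)=G(\alpha)+(v-g(\beta))(\beta-\alpha)=T_G(\alpha,\beta)-(\beta-\alpha)=\alpha.$$
Thus the iterate after $\beta$ is $\alpha$. ∎

**Theorem 3.9.** *Fix $p,L_0,L,R$. Let $\eta^*$ and $\eta_S$ be the suprema of the values of $\eta$ satisfying (C) and (S), respectively.*

**(i)** *Property (C) holds for $\eta<\eta^*$. If $\eta^*<\eta_E$, it fails at $\eta=\eta^*$.*

**(ii)** *Unless $p=1$ and $L=L_0$, we have $\eta_S<\eta^*$.*

**(iii)** *If $p<1$, then $\eta^*<\eta_E$.*

**(iv)** *If $R\ge2K^{-1/p}$, then*
$$\tfrac12K^{-1/p}<\eta^*\le5K^{-1/p}.$$

**(v)** *If $L=L_0$ and $R\ge2K^{-1/p}$, then $\eta^*/\eta_S\to\infty$ as $p\to0$.*

*Proof.* (i) The class of problems grows with $\eta$, which gives the first claim. For the second, we show that if (C) holds at some $\eta<\eta_E$, it also holds at slightly larger values $\tilde\eta$.

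Take $N$ as in (3.8), and take $\varrho<\bar R$ strictly larger than $r^*,\rho_0,\dots,\rho_{N-1}$. Put $a=L_0\varrho^p$, and mark the objects belonging to $\tilde\eta$ with a tilde. As $\tilde\eta\downarrow\eta$ we have $\tilde r^*\to r^*$, so we may assume $\tilde r^*<\varrho$.

There is a vector $c$ with $\|c\|\le\tilde\eta-\eta$ such that $\tilde\Gamma-c$ is a problem for $\eta$. Its iterates $x_n$ and fixed point $x^*$ satisfy (3.9). By (2.4), as long as $n<N$ and $\|\tilde u_n\|\le\varrho$,
$$(1-a)\|\tilde u_{n+1}-x_{n+1}\|\le C\|\tilde u_n-x_n\|^p+\|c\|,$$
with $C$ independent of $\tilde\eta$. Also $(1-a)\|\tilde u^*-x^*\|\le\|c\|$. By induction, $\tilde\rho_n\le\rho_n+o(1)$ for $n\le N$, and $\tilde\varepsilon_N\le\varepsilon_N+o(1)$. Hence (3.8) persists.

(ii) The increments $d_n=s_{n+1}-s_n$ increase with $\eta$, so (S) holds for $\eta<\eta_S$. For these values and $n\ge1$,
$$s_n+\tfrac12L_0d_{n-1}^{1+p}\le s_{n+1}<\bar R.$$
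Letting $\eta\uparrow\eta_S$ and using induction on $n$, we see that (S) also holds at $\eta_S$.

Take $\eta=\eta_S$, and let $s^*=\lim s_n\le\bar R$. The numbers $c_n=(1-L_0s_n^p)d_n-\psi(s_n)+s_n$ satisfy $c_0=0$ and
$$c_{n+1}-c_n=\int_0^{d_n}\Big[L_nt^p-L_0\big((s_n+t)^p-s_n^p\big)\Big]dt\ge0.$$
The inequality is strict for $n\ge1$, because $p<1$ or $L>L_0$. In the limit we get $\psi(s^*)<s^*$. Hence $\eta_S<\eta_E$ and $r^*<\bar R$.

By (3.2) and (3.3), $\rho_n\le s_n$ and $\delta_n\le d_n$. By (3.5), $\varepsilon_n\to0$. So (C) holds at $\eta_S$, and the proof of (i) gives $\eta_S<\eta^*$.

(iii) At $\eta=\eta_E$, the point $r^*=L_0^{-1/p}$ is a double zero of $\psi(t)-t$. Hence
$$\tau_{n+1}-\tau_n\sim\tfrac12(r^*-\tau_n),\qquad 1-L_0\tau_n^p=O(r^*-\tau_n).$$
Since $p<1$, inequality (3.11) is strict for some $n$. By continuity it holds for some $\eta<\eta_E$. For this $\eta$, either (E) fails or Lemma 3.8 applies. In both cases (C) fails.

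(iv) Replacing $G(x)$ by $\lambda G(x/\lambda)$ multiplies $\eta$ and $R$ by $\lambda$, and multiplies $L_0$ and $L$ by $\lambda^{-p}$. We may thus assume $K=1$. Then $1/3\le L_0\le1/2$ and $\bar R\ge2$. For the lower bound, take $\eta=1/2$.

Suppose first that $L\le2L_0$, so that $L_0+L=1$. We have $\psi(3/2)\le5/4$ and $\delta_1\le2^{-1-p}$. By concavity,
$$L_0(3/2)^p+L2^{-p}\le(L_0+1/2)^p\le1.$$
If $n\ge1$, $\rho_n\le3/2$ and $\delta_n\le2^{-1-p}$, then (3.2) and (3.3) give
$$\rho_{n+1}\le\tfrac54+\tfrac14(3/4)^p\le\tfrac32,\qquad \delta_{n+1}\le\frac{\delta_n}{1+p}.$$

Suppose next that $L>2L_0$, so that $L_0=1/3$. We have $\psi(7/8)\le19/24$ and $\delta_1\le1/4$. Put $a=\frac13(7/8)^p<\frac13$. If $n\ge1$, $\rho_n\le7/8$ and $\delta_n\le1/4$, then
$$\rho_{n+1}\le\tfrac{19}{24}+\tfrac1{12}=\tfrac78,\qquad \delta_{n+1}\le\frac{2a}{1-a}\delta_n.$$

In both cases $\eta<\eta_E$, $r^*<\bar R$, all $\rho_n<\bar R$ and $\delta_n\to0$. So (C) holds by (3.5), and $\eta^*>1/2$ by the proof of (i).

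For the upper bound, suppose that (C) holds at $\eta=5$. Then (E) holds and $\tau_1=5$. Since $5^p\ge1+p$, we have $\tau_2-\tau_1\ge5L_0/(1-L_0)\ge5/2$. By the weighted arithmetic–geometric mean inequality, the left side of (3.11) with $n=1$ is at least
$$L_05^p+M\Big(\frac5{4e}\Big)^p\ge\big(5(4e)^{-M}\big)^p>1,$$
because $M\le2/3$ and $(4e)^2<125$. Lemma 3.8 now contradicts (C).

(v) Normalize to $L_0=L=1/2$ and fix $\eta>0$. As $p\to0$, each $d_n$ tends to $\eta$. Choose $N$ with $(N+1)\eta^2>e$. Then $s_{N+1}d_N\ge e$ for all small $p$. Whenever $s_{n+1}d_n\ge e$,
$$\frac{s_{n+1}^p}{2}+\frac{d_n^p}{2(1+p)}\ge\Big(\frac{s_{n+1}d_n}{e}\Big)^{p/2}\ge1.$$
Under (S) this forces $d_{n+1}\ge d_n$. The increments would then be nondecreasing from $N$ on, which contradicts (S). Thus $\eta_S\to0$, whereas $\eta^*>1/2$ by (iv). ∎

**Remark 3.10.** Whenever (S) holds and $s^*=\lim s_n<R$, Lemma 3.3 gives $\delta_n\le s_{n+1}-s_n$, and therefore $\varepsilon_n\le s^*-s_n$. So (3.9) contains the a priori bounds of [6, Theorem 3.5]. Part (ii) shows that, outside Kantorovich's case, no further refinement of the conditions for (S) can reach the true threshold. Part (iii) shows that for $p<1$ the terra incognita cannot be covered completely.

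## 4. Numerical work

The following examples use (3.8) only through the elementary bounds of Lemma 3.3. Table entries are upper bounds, rounded upward at each step.

**Example 4.1.** Let $p=1/2$, the exponent of the boundary value problem in [6], and let $L_0=L=R=1$. Then $\eta_E=1/3$. For $\sqrt\eta=0.5$, the terms $s_1,\dots,s_6$ are approximately
$$0.250,\quad 0.417,\quad 0.545,\quad 0.661,\quad 0.803,\quad 1.145,$$
so (S) fails. For the larger value $\sqrt\eta=0.51$, we have $\psi(0.486)<0.486$. Hence $r^*<0.486$, and we obtain:

| $n$ | $\rho_n$ | $\delta_n$ | $\varepsilon_n$ |
|---|---|---|---|
| 1 | 0.2601 | 0.1805 | 0.2259 |
| 2 | 0.4406 | 0.1521 | 0.1461 |
| 3 | 0.5561 | | 0.1108 |

Since $\sqrt{0.5968}+\frac23\sqrt{0.1108}<0.995$, condition (3.8) holds with $N=3$.

For $\sqrt\eta=0.573$, we find $\tau_3>0.7799$ and $\tau_4-\tau_3>0.0649$. The left side of (3.11) with $n=3$ then exceeds $1.003$. Therefore
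$$\sqrt{\eta_S}<0.5<0.51<\sqrt{\eta^*}\le0.573<\sqrt{\eta_E}=0.5773\ldots$$

For these data, formula (2.5) of [6] as printed gives the bound $\sqrt\eta\le0.5178$. This cannot be a condition for convergence of the majorizing sequence, which already fails at $0.5$. The factor $t(t-1)$ there appears to be a misprint for $t(t-1)^p$, which gives about $0.473$.

**Example 4.2.** Let $p=1$, $L_0=R=1$ and $L=2$, so that $\eta_E=1/2$. For $\eta=0.47$ we get $s_5>1.01$, and (S) fails. For $\eta=0.479$ we have $r^*<0.7951$, and we obtain:

| $n$ | $\rho_n$ | $\delta_n$ | $\varepsilon_n$ |
|---|---|---|---|
| 1 | 0.4790 | 0.2202 | 0.3161 |
| 2 | 0.6992 | 0.1612 | 0.1918 |
| 3 | 0.8362 | | 0.1223 |
| 4 | | | 0.0914 |

Since $r^*+2\varepsilon_4<0.978$, condition (3.8) holds with $N=4$. Thus $\eta_S<0.47<0.479<\eta^*\le0.5$.

## References

1. J. Adámek, Free algebras and automata realizations in the language of categories, Comment. Math. Univ. Carolin., 15 (1974), 589–602.
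2. I.K. Argyros, Concerning the "terra incognita" between convergence regions of two Newton methods, Nonlinear Anal., 62 (2005), 179–194.
3. I.K. Argyros, Y.J. Cho, S. George, On the "terra incognita" for the Newton–Kantorovich method with applications, J. Korean Math. Soc., 51 (2014), 251–266.
4. I.K. Argyros, J.A. Ezquerro, M.A. Hernández-Verón, Á.A. Magreñán, Convergence of Newton's method under Vertgeim conditions: new extensions using restricted convergence domains, Proceedings of CMMSE 2016.
5. I.K. Argyros, S. Hilout, Weaker conditions for the convergence of Newton's method, J. Complexity, 28 (2012), 364–387.
6. I.K. Argyros, S.K. Khattri, Some development for Newton's method under mild differentiability conditions, J. Nonlinear Anal. Optim., 5 (2014), no. 2, 81–90.
7. A. Brudnyi, On properties of geometric preduals of $C^{k,\omega}$ spaces, arXiv:1607.04824.
8. F. Cianciaruso, A further journey in the "terra incognita" of the Newton–Kantorovich method, Nonlinear Funct. Anal. Appl., 15 (2010), 173–183.
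9. F. Cianciaruso, E. De Pascale, Newton–Kantorovich approximations when the derivative is Hölderian: old and new results, Numer. Funct. Anal. Optim., 24 (2003), 713–723.
10. E. De Pascale, P.P. Zabrejko, Convergence of the Newton–Kantorovich method under Vertgeim conditions: a new improvement, Z. Anal. Anwend., 17 (1998), 271–280.
11. E. de Klerk, F. Glineur, A. Taylor, Worst-case convergence analysis of inexact gradient and Newton methods through semidefinite programming performance estimation, arXiv:1709.05191.
12. A. Dubin, An improved convergence theorem for the Newton method under relaxed continuity assumptions, arXiv:1503.03543.
13. J.A. Ezquerro, M.A. Hernández-Verón, On the accessibility of Newton's method under a Hölder condition on the first derivative, Algorithms, 8 (2015), 514–528.
14. G. Godefroy, N.J. Kalton, Lipschitz-free Banach spaces, Studia Math., 159 (2003), 121–141.
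15. J.M. Gutiérrez, M.A. Hernández, Newton's method under weak Kantorovich conditions, IMA J. Numer. Anal., 20 (2000), 521–532.
16. L.V. Kantorovich, G.P. Akilov, Functional Analysis, Pergamon Press, Oxford, 1982.
17. S. Regmi, I.K. Argyros, S. George, M.I. Argyros, A comparison study of the classical and modern results of semi-local convergence of Newton–Kantorovich iterations II, Mathematics, 10 (2022).
18. A. Rubbens, N. Bousselmi, J.M. Hendrickx, F. Glineur, Performance estimation of second-order optimization methods on classes of univariate functions, arXiv:2506.22764.
19. D. Scott, Continuous lattices, Lecture Notes in Math. 274, Springer, 1972, 97–136.
20. A. Tarski, A Decision Method for Elementary Algebra and Geometry, University of California Press, Berkeley, 1951.
21. B.A. Vertgeim, On conditions for the applicability of Newton's method (in Russian), Dokl. Akad. Nauk SSSR, 110 (1956), 719–722.
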